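\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\hE}{\widehat{\mathbb E}}
\newcommand{\hP}{\widehat{\mathbb P}}
\newcommand{\setX}{\mathbb X}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{A Sharp Count of the Spurious Local Minimizers That Trap Subgradient Methods in Nonsmooth Robust Phase Retrieval}
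\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The proximal subgradient method (Prox-SubGrad) finds critical points of many weakly convex, non-Lipschitz objectives, of which robust phase retrieval is the standard example. We determine how many spurious local minimizers this example has. With $n$ noiseless Gaussian measurements in dimension $d$, and any ridge weight $p\in[0,2)$, the number is $(n/d)^{d/2-1}e^{O(d)}$ with probability tending to one as $d$ and $n/d$ grow. It is therefore exponential in $d$ at linear sample size, and more data make it larger. Equally many disjoint balls, all far from the signal, are invariant under Prox-SubGrad for every stepsize rule bounded by a constant independent of $n$ and $d$. The proof uses a weighted second moment, together with an analyticity argument that turns constant probability into high probability.
\end{abstract}

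{\bf Keywords:} nonsmooth optimization, weak convexity, proximal subgradient, robust phase retrieval, spurious local minimizers, second moment method.

{\bf MSC Classification:} 90C26, 49J52, 65K05, 60D05.

\section{Introduction}

Our subject is the regularized robust phase retrieval problem
\begin{equation}\label{eq:P}
\min_{x\in\R^d}\ \varphi(x):=f(x)+r(x),\qquad
f(x)=\frac1n\sum_{i=1}^n\big|\ip{a_i}{x}^2-b_i^2\big|,\qquad r(x)=\frac p2\|x\|^2 .
\end{equation}
The vectors $a_i\sim N(0,I_d)$ are independent, $b_i=\ip{a_i}{\bar x}$ for a signal $\bar x\ne0$, and $p\in[0,2)$ is fixed. After a rotation and a rescaling we may take $\bar x=e_1$. We write $\setX^*$ for the set of optimal solutions, which is $\{\pm\bar x\}$ with high probability. Let $N$ be the number of local minimizers other than $\pm\bar x$; we call them \emph{spurious}. The objective is weakly convex, nonsmooth and not globally Lipschitz, and a basic method for it is Algorithm~\ref{alg}.

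\begin{algorithm}[ht]
\caption{Prox-SubGrad for problem \eqref{eq:P}}\label{alg}
\begin{algorithmic}[1]
\For{$k=0,1,\ldots$}
\State Pick any $g(x^k)\in\partial f(x^k)$ and a stepsize $\alpha_k>0$;
\State Set $x^{k+1}=\arg\min_x\big\{\ip{g(x^k)}{x}+r(x)+\frac1{2\alpha_k}\|x-x^k\|^2\big\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Motivating question}

Problem \eqref{eq:P} is the first application in Zhu, Zhao and Zhang~\cite{ZZZ}. Under a range of subgradient upper bounds, they show that Prox-SubGrad drives the gradient of the Moreau envelope to zero. Their guarantees of global optimality need an additional error bound, such as the global Kurdyka--\L ojasiewicz (KL) property. What a stationarity guarantee is worth on \eqref{eq:P} therefore depends on how many non-optimal critical points can hold the iterates.

The expected objective has no spurious local minimizer, so one might hope that they become rare when $n\gg d$. We show that they become more numerous, and that the ridge term does not prevent this. Weights $p>2$ are of no use for recovery: for large $n/d$, the function $\varphi$ is then even and, with high probability, strongly convex, so its minimizer is the origin.

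\subsection{Related literature}

For $p=0$, sharpness and weak convexity of \eqref{eq:P} go back to Eldar and Mendelson~\cite{EM} and Duchi and Ruan~\cite{DR}. Davis, Drusvyatskiy and Paquette~\cite{DDP} proved local linear convergence of the Polyak subgradient method. They also showed that the critical points of $\E f$ are $0$, $\pm\bar x$ and a sphere in $\bar x^\perp$, and that those of $f$ cluster near this set. Ruan~\cite{Ruan} sharpened the localization. These results locate the critical points without deciding their type or number. By contrast, the smooth quartic loss of complex phase retrieval has no spurious local minimizer once $n\gtrsim d\log^3d$~\cite{SQW}.

The closest work is that of Wang, D\'iaz and Jiang~\cite{WDJ}. They prove that, as $n\to\infty$, the function $f$ has a sharp spurious local minimizer with probability bounded below by a positive constant independent of $d$. The existence of such minimizers is thus their discovery. We determine their number, with probability tending to one, at all sample sizes from $n\asymp d$ upwards.

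Our methods also have predecessors. The upper bound is a Kac--Rice estimate, of the kind developed for smooth generalized linear models by Maillard, Ben Arous and Biroli~\cite{MBB}. Subag~\cite{Subag} counted critical points of spin glasses by second moments, and weighted second moments appear in Achlioptas and Peres~\cite{AP}. When the normalized second moment tends to a constant larger than one, as it does here, the usual remedy is small subgraph conditioning~\cite{RW}. We instead move the data along a random circle in Gaussian space, a device that Kane~\cite{Kane} used for anti-concentration of polynomials.

\subsection{Main contributions and outline of the paper}

Our main result, Theorem~\ref{thm:main}, gives constants $c,C>0$, depending only on $p$, such that
\begin{equation}\label{eq:count}
\Big(\frac{cn}{d}\Big)^{d/2-1}\ \le\ N\ \le\ \Big(\frac{Cn}{d}\Big)^{d/2-1}
\end{equation}
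with probability tending to one as $\min\{d,n/d\}\to\infty$. No upper bound on $n$ is imposed. If $n/d$ is a large fixed number, the failure probability is exponentially small in $d$. Theorem~\ref{thm:alg} adds that the minimizers in the lower bound lie in disjoint balls that Prox-SubGrad cannot leave, even with a small constant stepsize.

The exponent has a simple heuristic explanation. Put $\eps=d/n$, and cut the unit ball into about $\eps^{-d}$ cells of diameter $\eps$. A fraction of order $1/n$ of them lie within $n^{-1/2}$ of the critical sphere. There the subgradient typically has norm $\sqrt\eps$, and it has norm $O(\eps)$ with probability about $\eps^{d/2}$. Finally, at a cost of $e^{-O(d)}$ in probability, enough kinks pass through the cell to overcome the negative curvature in every direction.

Section~\ref{sec:pre} collects basic facts on $\varphi$ and its expectation. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the two sides of \eqref{eq:count}, and Section~\ref{sec:alg} returns to Prox-SubGrad. The appendices contain the Fourier estimates and the moment computation.

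\section{Preliminaries}\label{sec:pre}

Throughout, $d\ge6$, $\eps=d/n$, and $A$ is the matrix with rows $a_i^\top$. The letters $c,C$ denote positive constants that may change from line to line and, unless stated otherwise, depend only on $p$. We use the Bernstein, Chernoff and Vapnik--Chervonenkis (VC) inequalities, Gaussian isoperimetry and singular value bounds in their standard forms; see~\cite{V}.

\subsection{Weak convexity and sharpness}

Let $\psi(u,b)=u\sign(u^2-b^2)$. For a given $x$, write $u_i=\ip{a_i}{x}$, $\psi_i=\psi(u_i,b_i)$ and
\[
S(x)=\sum_{i=1}^n\psi_ia_i+\frac{np}2x,\qquad\text{so that}\qquad \frac2nS(x)\in\partial\varphi(x).
\]
We omit the index $i$ for a generic sample. The function $u\mapsto|u^2-b^2|+u^2$ is convex, and its derivative jumps by $4|b|$ at each of the two \emph{kinks} $u=\pm b$.

\begin{lemma}\label{lem:basic}
If $n\ge Cd$, there is an event $\cA$ of probability at least $1-Ce^{-cn}$ on which the following hold.
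\begin{itemize}
\item[\rm(i)] $\max\{\frac14,\frac p2\}\,nI\preceq A^\top A\preceq4nI$, and $\varphi+4\|\cdot\|^2$ is convex.
\item[\rm(ii)] $\varphi(x)-\varphi(\bar x)\ge c\|x-\bar x\|\|x+\bar x\|$ for all $x$. Every critical point other than $\pm\bar x$ lies in
$\cK=\{x\mid\|x\|<6,\ \dist(x,\{\pm\bar x\})>c_0\}$, where $c_0>0$ is a constant.
\item[\rm(iii)] There are finitely many critical points, so every local minimizer is strict.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The singular value bounds are standard, and $f(x)+\|Ax\|^2/n$ is convex.

(ii) Put $\Pi(x)=\|x-\bar x\|\|x+\bar x\|$. Since $u^2-b^2=\ip{a}{x-\bar x}\ip{a}{x+\bar x}$, we have $\E f\ge\frac2\pi\Pi$. Jensen's inequality gives $\E f\ge1-\|x\|^2$. Under (i), the function $\frac1n\sum_i|\ip{a_i}{v}\ip{a_i}{v'}|$ is $4$-Lipschitz in each of the unit vectors $v,v'$. Bernstein's inequality on a net therefore gives $|f-\E f|\le\eta\Pi$ everywhere, with the required probability, for any fixed $\eta>0$. For small $\eta$,
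\[
\varphi(x)-\varphi(\bar x)\ge(1-p/2)\E f(x)-\eta\Pi(x)\ge c\Pi(x)\ge c\dist(x,\{\pm\bar x\}).
\]
At a critical point, (i) bounds the left side by $4\dist^2(x,\{\pm\bar x\})$, which provides $c_0$. Moreover, each $g\in\partial\varphi(x)$ satisfies $\ip gx\ge\frac2n\sum_i(u_i^2-2b_i^2)\ge\frac12\|x\|^2-16$, which is positive when $\|x\|\ge6$.

(iii) Classify the points $x$ by the signs of all $u_i\pm b_i$. In one class, let $s_i=\sign(u_i^2-b_i^2)$ and $I=\{i\mid s_i=0\}$. A critical point in this class is critical for the quadratic form $\sum_{i\notin I}s_i\ip{a_i}{x}^2$ on a fixed translate of $\ker A_I$. If $|I|\ge d$, this kernel is almost surely trivial. Otherwise the form is almost surely nondegenerate on it, because its determinant is a nonzero polynomial in the rows outside $I$. Each class thus contains at most one critical point.
\end{proof}

\subsection{Critical points of the expected objective}

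Write $a=(b,\tilde a)$ and $x=(m,\sigma\omega)$, where $\sigma\ge0$ and $\omega$ is a unit vector of $\R^{d-1}$. Put $z=(m,\sigma)$ and $w=\ip{\tilde a}{\omega}$, so that $u=mb+\sigma w$. The vector $F(x)=\E S(x)/n$ lies in the plane of $\bar x$ and $(0,\omega)$, where its coordinates are
\[
F(z)=\E\big[\psi(u,b)\,(b,w)\big]+\frac p2z .
\]
Let $\vartheta\in(0,\pi/2)$ solve $\vartheta+\sin\vartheta\cos\vartheta=\frac\pi4(1-\frac p2)$. Set $\sigma_*=\tan\vartheta$ and $z_*=(0,\sigma_*)$. Then $\sigma_*<1/2$. The next lemma adapts the description in~\cite{DDP} to $p\ge0$.

\begin{lemma}\label{lem:pop}
The map $F$ is smooth near $z_*$, vanishes at $z_*$, and has Jacobian $\frac8\pi\sin\vartheta\cos^3\vartheta\cdot\operatorname{diag}(-1,1)$ there. On $\cK$ we have $\|F(z)\|\ge c\min\{\|z\|,\|z-z_*\|\}$.
\end{lemma}

\begin{proof}
For $\sigma>0$, the density of $u$ given $b$ is smooth in $z$, and hence so is $F$. For any angle $\vartheta\in(0,\pi/2)$ and $s=\sign(w^2\tan^2\vartheta-b^2)$, polar coordinates give
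\begin{equation}\label{eq:polar}
\E[sw^2]=\frac4\pi(\vartheta+\sin\vartheta\cos\vartheta)-1,\qquad
\E[s(w^2-b^2)]=\frac8\pi\sin\vartheta\cos\vartheta .
\end{equation}
By symmetry, $F_1$ is odd and $F_2$ is even in $m$. The first identity gives $F_2(z_*)=0$ and the value of $\partial_\sigma F_2$. As a distribution, $\partial_u\psi=\sign(u^2-b^2)+2|b|(\delta_b+\delta_{-b})$. Hence
\[
\partial_mF_1(z_*)=\E[sb^2]+\frac p2+\frac8\pi\sin^3\vartheta\cos\vartheta=-\frac8\pi\sin\vartheta\cos^3\vartheta .
\]

Next, $F(x)=(M+\frac p2I)x$, where $M=\E[\sign(a^\top Xa)aa^\top]$ and $X=xx^\top-\bar x\bar x^\top$. Suppose $x$ and $\bar x$ are linearly independent. On their span, $M$ has the same eigenvectors as $X$, and its two eigenvalues differ by \eqref{eq:polar}. So $F(x)=0$ forces $x$ to be an eigenvector of $X$. This means $m=0$, and then $\sigma=\sigma_*$. If instead $x=m\bar x$ with $|m|\ne1$, then $F(x)=(\frac p2\pm1)x$. Thus $0$ and $z_*$ are the only zeros on the closure of $\cK$. There $F$ is continuous, and $F(x)=(\frac p2-1)x+o(\|x\|)$ at the origin. Compactness completes the proof.
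\end{proof}

\section{Upper bound on the number of spurious local minimizers}\label{sec:upper}

\begin{theorem}[First moment bound]\label{thm:upper}
If $n\ge Cd$, then $\E[N\one_{\cA}]\le(Cn/d)^{d/2-1}$.
\end{theorem}

\begin{proof}
In $n\varphi/2$, convolve each loss in the variable $u$ with the $N(0,\eta^2)$ density $\gamma_\eta$, where $\eta\le1$. Let $S_\eta$ be the gradient of the resulting smooth function. Its Hessian is $\sum_i(k_i-1)a_ia_i^\top+\frac{np}2I$, where
\[
k=\gamma_\eta*\big(2\cdot\one_{\{|u|>|b|\}}+2|b|\delta_b+2|b|\delta_{-b}\big)\ge0 .
\]
On $\cA$ the Hessian is at most $\sum_ik_ia_ia_i^\top$. Wherever it is positive semidefinite, its determinant is therefore at most $\sum_{|I|=d}\prod_{i\in I}k_i\|a_i\|^2$, by the Cauchy--Binet formula and Hadamard's inequality.

A strict local minimizer survives small smoothing and all small linear tilts. Average the number of local minimizers over tilts in the ball $B_\tau$ of radius $\tau\le1$. The area formula and Fatou's lemma give
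\begin{equation}\label{eq:KR}
\E[N\one_\cA]\le\liminf_{\tau\to0}\liminf_{\eta\to0}\frac{\binom nd}{\vol B_\tau}\int_\cK\E\big[Q\,\one_{\{\|S_\eta(x)\|\le\tau\}}\big]dx,
\qquad Q=\prod_{i\le d}k_i\|a_i\|^2 .
\end{equation}

For $x\in\cK$ and each fixed $j$, we claim that
\begin{equation}\label{eq:k}
\E[k\|a\|^j]\le C_j(\|x\|+\eta)d^{j/2}.
\end{equation}
The part of $a$ independent of $(b,w)$ contributes the factor $d^{j/2}$, so it suffices to work in the $(b,w)$-plane with a polynomial weight. For the first term of $k$ we may assume $\|x\|\le1/2$. With $\zeta$ an independent standard normal, $|u+\eta\zeta|>|b|$ then implies $|b|\le2(\|x\||w|+\eta|\zeta|)$. For the other two terms, $u\mp b$ is Gaussian with standard deviation at least $c_0$, and $|b|\le\|x\|\|(b,w)\|+|u\mp b|$. Integration gives \eqref{eq:k}.

Split the indices $i>d$ into two blocks of sizes $n_1,n_2\ge n/4$. Write $S_\eta=S_0+S_1+S_2$ accordingly, where $S_0$ comes from $i\le d$ and each sample carries the share $\frac p2x$ of the ridge term. Put $Y_0=1+\|S_0\|$ and $Y_j=\|S_j-n_jF(x)\|/\sqrt n$ for $j=1,2$. When $\|S_\eta\|\le1$,
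\[
(1+\sqrt n\|F(x)\|)^4\le C(Y_0^4+Y_1^4+Y_2^4).
\]
As $\eta\to0$, the upper limits of $\E Y_1^4$ and $\E Y_2^4$ are at most $Cd^2$. Also $Y_0^4\le Cd^4\sum_{i\le d}(1+\|a_i\|^8)$. By \eqref{eq:k}, $\limsup_{\eta\to0}\E[QY_j^4]\le(Cd\|x\|)^d$ for $j=0,1,2$.

Each $QY_j^4$ is independent of at least one of $S_1,S_2$. As $\eta\to0$, that sum converges almost surely to a vector with density at most $(C/(n\|x\|^2))^{d/2}$, by Lemma~\ref{lem:cf}(ii). So for $x\ne0$ the upper limit of the integrand in \eqref{eq:KR} is at most
\[
\vol(B_{2\tau})\,(Cd)^dn^{-d/2}\,(1+\sqrt n\|F(x)\|)^{-4}.
\]
The integrand is bounded uniformly in $x$ and $\eta$ by \eqref{eq:k}, so we may integrate this estimate. In the coordinates $(m,\sigma,\omega)$, Lemma~\ref{lem:pop} gives $\int_\cK(1+\sqrt n\|F\|)^{-4}dx\le C^dd^{-d/2}/n$. Since $\binom nd\le(en/d)^d$, we obtain $\E[N\one_\cA]\le C^d(n/d)^{d/2}/n$, which proves the theorem.
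\end{proof}

\section{Lower bound on the number of spurious local minimizers}\label{sec:lower}

We count configurations that are more robust than local minimizers.

\begin{definition}[Traps]
A point $x$ with $\|x\|\le1/2$ is an \emph{$(l,U)$-trap} if
\[
\varphi(x+h)-\varphi(x)\ge l\eps^2\ \text{ for }\|h\|=\eps,\qquad
|\varphi(x+h)-\varphi(x)|\le U\eps^2\ \text{ for }\|h\|\le3\eps .
\]
\end{definition}

For $l>0$, the open $\eps$-ball around a trap contains a local minimizer. In Sections~\ref{sec:weight} and~\ref{sec:boost} and in Appendix~\ref{app:B}, we fix a sequence of pairs $(n,d)$ with $d\to\infty$ and $\eps\to0$. All statements there are meant sufficiently far along this sequence. We also divide the samples into two fixed \emph{halves}, each of size at least $n/3$.

\subsection{A weighted count of traps}\label{sec:weight}

Let $\Delta=\big||u|-|b|\big|$ be the distance from $u$ to the nearest kink, and let $\cE=\{1\le|b|\le2,\ \Delta\le\eps/2\}$. For $z$ near $z_*$ and a constant $\Lambda\ge1$ chosen below, define the one-sample weight
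\[
L=\frac{1+\Lambda\one_\cE}{1+\Lambda\PP(\cE\mid b)} .
\]
It satisfies $\E[L\mid b]=1$. Since $\PP(\cE\mid b)\le C\eps$, we also have $\frac12\le L\le1+\Lambda\one_\cE$. The weight of the point $x$ is
\[
W(x)=V^{d/2}\exp\Big(-\frac{\|S(x)\|^2}{2d}\Big)\prod_{i=1}^nL_i,\qquad V=1+\frac{\|Ax\|^2}d .
\]
It favors points with a small subgradient and a surplus of nearby kinks.

Let $F_n(z)=\E[L\psi\cdot(b,w)]+\frac p2z$. Differentiating the density of $u$ given $b$ shows that $F_n-F=O(\eps)$ in $C^1$ near $z_*$. Fix $H>0$. By Lemma~\ref{lem:pop}, for each $y\in[-H,H]^2$ the equation $F_n(z)=y/\sqrt n$ has a unique solution $z=(m,\sigma)$ near $z_*$. We denote the point $(m,\sigma\omega)$ by $x(y,\omega)$. The first coordinate of $F_n$ vanishes when $m=0$, so uniformly in $y$,
\begin{equation}\label{eq:window}
\sigma\to\sigma_*,\qquad |m|\le CH/\sqrt n .
\end{equation}
With $d\omega$ the uniform probability measure on the sphere, the weighted count is
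\[
Z=\frac1{2\pi\sigma_*^2}\int_{[-H,H]^2}\int W(x(y,\omega))\,d\omega\,dy .
\]

\begin{lemma}[The weight is carried by traps]\label{lem:good}
There are constants $\Lambda,U,C$, depending only on $p$, such that each $x=x(y,\omega)$ has an event $\cG_x$ with the following properties.
\begin{itemize}
\item[\rm(i)] On $\cA\cap\cG_x$, the point $x$ is a $(22,U)$-trap and $W(x)\le C^d\eps^{-d/2}$.
\item[\rm(ii)] $\E[W(x)\one_{\cA\setminus\cG_x}]\le e^{-d}$.
\end{itemize}
\end{lemma}

\begin{proof}
For a unit vector $v$, let $\cE_v$ be the part of $\cE$ on which $u$ lies strictly to the left of its nearest kink and $\ip av\ge1$. Let $\cG_x$ be the event that the following three conditions hold.
\begin{itemize}
\item[(G$_1$)] $\|S(x)\|\le C_1d$.
\item[(G$_2$)] For every unit $v$, at least $(C_1+13)d$ samples of the first half lie in $\cE_v$.
\item[(G$_3$)] In each half, at most $C_2\Lambda d$ samples lie in $\cE$, and $\sum_i|b_i|(|\ip{a_i}v|-\Delta_i/\eps)_+\le C_2\Lambda d$ whenever $\|v\|\le3$.
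\end{itemize}

(i) Consider the remainder $R(k)=|(u+k)^2-b^2|-|u^2-b^2|-2\psi k$. From the convexity and the derivative jumps noted in Section~\ref{sec:pre},
\[
-k^2\le R(k)\le3k^2+4|b|(|k|-\Delta)_+ .
\]
For a sample in $\cE_v$ and $k=\eps\ip av$, the increment crosses a kink by at least $\eps/2$, and so $R(k)\ge2\eps-k^2$. Hence, for unit $v$,
\[
\varphi(x+\eps v)-\varphi(x)\ge-2C_1\eps^2-4\eps^2+2(C_1+13)\eps^2=22\eps^2 .
\]
The two-sided bound on $R$, with (G$_1$) and (G$_3$), provides the constant $U$. On $\cA$ we have $V\le2/\eps$, and (G$_3$) gives $\prod_iL_i\le(1+\Lambda)^{2C_2\Lambda d}$. This bounds $W(x)$.

(ii) In this part the constants $c,C,C_1,C_2$ do not depend on $\Lambda$. Let $\hP$ be the product law with density $\prod_iL_i$. Lemmas~\ref{lem:cf}(ii) and~\ref{lem:llt}(i) give
\begin{equation}\label{eq:half}
(2/\eps)^{d/2}\;\hE\big[e^{-\|S\|^2/(4d)}\ \big|\ \text{either half of the samples}\big]\le C^d .
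\end{equation}
The failure of (G$_1$) therefore contributes at most $C^de^{-C_1^2d/4}$. We fix $C_1$ so that this is at most $e^{-2d}$.

Next, $c\Lambda\eps\le\hP(\cE)\le C\Lambda\eps$. By Chernoff's inequality, each half has between $c\Lambda d$ and $C_2\Lambda d$ samples in $\cE$, except with probability $Ce^{-c\Lambda d}$. The set $\cE$ has eight pieces of comparable probability, determined by the sign of $b$, the sign of $u$ and the side of the kink. On $\cE$ we have $|b|,|w|\ge1$ and $\sign w=\sign u$.

Write $\ip av=v_1b+v_2w+v_3\zeta$, where $v_1^2+v_2^2+v_3^2=1$, $v_3\ge0$, and $\zeta$ is a standard normal independent of $(b,w)$. Choosing the piece whose signs match those of $v_1,v_2$, and requiring $\zeta\ge1$, shows that $\hP(\cE_v\mid\cE)\ge c$. The sets $\cE_v$ have VC dimension at most $d+1$. Apply the VC inequality to the samples in $\cE$, conditionally on their number. For large $\Lambda$, it shows that (G$_2$) fails with probability at most $Ce^{-c\Lambda d}$.

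The sum in (G$_3$) is convex in $v$. So it suffices to bound it at $5^d$ points of norm $6$ whose convex hull contains the ball of radius $3$. At such a point $v$, let $\xi$ be the projection of $a$ onto a three-dimensional space containing $\bar x,x,v$. Each summand is at most $Y=6\|\xi\|^2\one_{\{\Delta\le6\eps\|\xi\|\}}$. The indicator depends only on $\xi/\|\xi\|$ and has $\PP$-mean at most $C\eps$. Hence $\hE e^{Y/24}\le1+C\Lambda\eps$. For large $C_2$, Markov's inequality and a union bound give failure probability at most $e^{-\Lambda d}$ in each half.

Each of these failure events is determined by one half. By \eqref{eq:half}, together they contribute at most $C^de^{-c\Lambda d}$. Taking $\Lambda$ large proves (ii).
\end{proof}

\subsection{From two moments to high probability}\label{sec:boost}

From now on $\Lambda$ is fixed. Let $\hat a_i$ be independent copies of the $\tilde a_i$. Denote by $Z(\theta)$ the value of $Z$ for the samples
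\[
(b_i,\ \tilde a_i\cos\theta+\hat a_i\sin\theta),\qquad i=1,\dots,n.
\]
Each $Z(\theta)$ has the law of $Z$, and the process is stationary in $\theta$. The next lemma is proved in Appendix~\ref{app:B}.

\begin{lemma}[Moments]\label{lem:mom}
There are numbers $\kappa\in[0,1)$ and $\pi_H,\beta_H\in(0,1]$, with $\pi_H\to1$ as $H\to\infty$, such that
\[
\E Z\to\pi_H,\qquad
\E[Z(0)Z(\theta)]\to\frac{\beta_H}{1-\kappa^2\cos^4\theta}\quad\text{for every }\theta\in(-\pi,\pi).
\]
\end{lemma}

The case $\theta=0$ only shows that $Z$ is of order one with constant probability. We get more from the fact that the limit is analytic in $\theta$.

\begin{lemma}[Lower tail]\label{lem:tail}
$\limsup\PP(Z\le1/d)\le8(1-\pi_H)$.
\end{lemma}

\begin{proof}
Let $Z_j$ be the Fourier coefficients of $Z(\cdot)$. Let $c_j$ be those of the limit function in Lemma~\ref{lem:mom}; they decay exponentially. By stationarity, $\E|Z_j|^2$ is the $j$th coefficient of $\theta\mapsto\E[Z(0)Z(\theta)]$. This function is bounded by $\E Z^2$, so $\E|Z_j|^2\to c_j$. Moreover $\sum_j\E|Z_j|^2=\E Z^2\to\sum_jc_j$, so the convergence holds in $\ell^1$.

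Consequently the laws of $Z(\cdot)$ are tight in $L^2$ of the circle. Any subsequential limit $Z^\infty$ satisfies $\E|Z_j^\infty|^2\le c_j$, and is therefore almost surely real analytic. For $\eta>0$, consider the bounded continuous functional
\[
J_\eta(Y)=\frac1{2\pi}\int_0^{2\pi}\Big(1-\frac{|Y(\theta)|}\eta\Big)_+\min\{1,4|Y(\theta+\pi/2)|\}\,d\theta
\]
on $L^2$. An analytic function on the circle either vanishes identically or has finitely many zeros. In both cases $J_\eta(Y)\to0$ as $\eta\to0$. By stationarity, $\PP(Z(0)\le1/d,\ Z(\pi/2)\ge1/4)\le2\E J_\eta(Z)$ once $d\ge2/\eta$. Passing to subsequential limits and then letting $\eta\to0$, we obtain
\begin{equation}\label{eq:joint}
\PP\big(Z(0)\le1/d,\ Z(\pi/2)\ge1/4\big)\to0 .
\end{equation}

Given $\mathbf b=(b_i)_i$, the variables $Z(0)$ and $Z(\pi/2)$ are independent and identically distributed. So $\bar Z=\E[Z\mid\mathbf b]$ satisfies
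\[
\E(\bar Z-1)^2\to\beta_H-2\pi_H+1\le2(1-\pi_H).
\]
When $\bar Z\ge1/2$ and $\E[Z^2\mid\mathbf b]\le K$, the Cauchy--Schwarz inequality gives $\PP(Z\ge1/4\mid\mathbf b)\ge1/(16K)$. By \eqref{eq:joint} and Markov's inequality,
\[
\limsup\PP(Z\le1/d)\le8(1-\pi_H)+\frac1{(1-\kappa^2)K}.
\]
Now let $K\to\infty$.
\end{proof}

\subsection{The number of spurious local minimizers}

\begin{theorem}[Sharp count]\label{thm:main}
Fix $p\in[0,2)$. There are constants $c,C,U>0$, depending only on $p$, with the following property. Let $\Omega$ be the event that $\cA$ and \eqref{eq:count} hold and that there are at least $(cn/d)^{d/2-1}$ points, at mutual distances at least $5\eps$, which are $(20,U+2)$-traps. Then:
\begin{itemize}
\item[\rm(i)] $\PP(\Omega)\to1$ as $\min\{d,n/d\}\to\infty$.
\item[\rm(ii)] If $d\ge C$ and $n\ge Cd$, then $\PP(\Omega)\ge1-2e^{-d}-\exp\big(-d^4/(200n^3)\big)$.
\end{itemize}
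\end{theorem}

\begin{proof}
By Theorem~\ref{thm:upper} and Markov's inequality, $\cA$ and the upper bound in \eqref{eq:count} hold with probability at least $1-2e^{-d}$. Separated traps give distinct local minimizers of norm less than one. So it remains to find the traps.

(i) Fix a sequence as above, and fix $H$. By Lemma~\ref{lem:good}(ii) and Markov's inequality, with probability $1-o(1)$ the points where $\cG_x$ fails contribute at most $1/(2d)$ to $Z$. Combine this with Lemmas~\ref{lem:tail} and~\ref{lem:good}(i). With probability at least $1-8(1-\pi_H)-o(1)$, the $(22,U)$-traps then have $dy\,d\omega$-measure at least $C^{-d}\eps^{d/2}$.

A ball of radius $5\eps$ confines $y$ to a set of area at most $Cn\eps^2$, and $\omega$ to a cap of measure at most $(C\eps)^{d-2}$. A maximal $5\eps$-separated set of these traps therefore has at least
\[
\frac{C^{-d}\eps^{d/2}}{C^dn\eps^d}\ge\Big(\frac{cn}d\Big)^{d/2-1}
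\]
elements. Here $c$ does not depend on $H$ or on the sequence. Letting $H\to\infty$ proves (i), even with $(22,U)$-traps.

(ii) Let $\mathcal B$ be the closed set of matrices $A$ with $\|A\|\le2\sqrt n$ that have this many separated $(22,U)$-traps. By the proof of (i), $\PP(\mathcal B)\ge1/2$ when $d$ and $n/d$ are large. Suppose $A\in\mathcal B$ and $\|A'-A\|_F\le s:=\eps^2\sqrt n/10$. By the Cauchy--Schwarz inequality, the objectives built from $A$ and $A'$ differ by at most $10s/\sqrt n=\eps^2$ on the unit ball. The same points are thus $(20,U+2)$-traps for $A'$. By Gaussian isoperimetry, such matrices $A'$ have probability at least $1-e^{-s^2/2}$.
\end{proof}

\begin{remark}
The theorem determines $\log N$ up to $O(d)$. It does not identify the coefficient of $d$ in that term. For a fixed large $d$ it gives probability close to one for all large $n$, but we do not prove that this probability converges to one.
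\end{remark}

\section{Consequences for the proximal subgradient method}\label{sec:alg}

The traps have radius of order $d/n$, so one might expect a constant stepsize to carry the iterates out of them. A small constant stepsize does not, because the subgradients inside a trap are also of order $d/n$.

\begin{theorem}[Invariant balls for Prox-SubGrad]\label{thm:alg}
There is $\bar\alpha>0$, depending only on $p$, such that the following holds on $\Omega$ when $n\ge Cd$. There are at least $(cn/d)^{d/2-1}$ disjoint closed balls of radius $2d/n$, each containing a spurious local minimizer and lying at distance at least $1/4$ from $\setX^*$. If an iterate of Prox-SubGrad lies in one of them and all later stepsizes are at most $\bar\alpha$, then all later iterates lie in the same ball, for every choice of subgradients.
\end{theorem}

\begin{proof}
Take the balls of radius $2\eps$ around the traps, and assume $\eps\le1/8$. The update can be written as
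\[
x^{k+1}=x^k-\alpha g,\qquad g=g(x^k)+px^k\in\partial\varphi(x^k),\qquad \alpha=\frac{\alpha_k}{1+p\alpha_k}\le\bar\alpha .
\]
Let $x$ be a trap, and let $x^k=x+h$ with $\|h\|\le2\eps$. For unit $v$, weak convexity gives $\varphi(x^k+\eps v)\ge\varphi(x^k)+\eps\ip gv-4\eps^2$. Hence $\|g\|\le K\eps$, where $K=2U+8$. Put $\bar\alpha=\min\{1/K,16/K^2\}$. If $\|h\|\le\eps$, then $\|h-\alpha g\|\le2\eps$.

Now suppose $\|h\|\ge\eps$. The convex function $h\mapsto\varphi(x+h)-\varphi(x)+4\|h\|^2$ vanishes at $0$ and is at least $24\eps^2$ on the sphere of radius $\eps$. It is therefore at least $24\eps\|h\|$ at our point. Using weak convexity again,
\[
\ip gh\ge\varphi(x+h)-\varphi(x)-4\|h\|^2\ge24\eps\|h\|-8\|h\|^2\ge8\eps^2 .
\]
It follows that $\|h-\alpha g\|^2\le\|h\|^2-16\alpha\eps^2+\alpha^2K^2\eps^2\le\|h\|^2$.
\end{proof}

\begin{remark}
On $\cA$, all subgradients of $\varphi$ satisfy $\|g\|\le10\|x\|$. By Lemma~\ref{lem:basic}(ii), $\varphi$ also has global quadratic growth and a bounded critical set. So the subgradient upper bounds (B$_2$) and (B$_3$) of~\cite{ZZZ} hold, and the stationarity guarantees of that paper apply. On $\Omega$, however, the global KL inequality fails at each of the $N$ spurious minimizers. By Theorem~\ref{thm:alg}, no stepsize rule bounded by $\bar\alpha$ can recover the signal from almost every starting point. This does not exclude success with high probability from a random start, since the balls have very small total volume.
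\end{remark}

\appendix
\section{Two technical lemmas regarding sums of independent vectors}

We write $\chi$ for the characteristic function of a random vector $X$, and $\gamma_\Sigma$ for the $N(0,\Sigma)$ density.

\begin{lemma}\label{lem:cf}
{\rm(i)} Let $\xi\sim N(0,I_k)$ with $2\le k\le5$. Let $X=X(\xi)$ be positively homogeneous of degree two, with $\|X\|\le C\|\xi\|^2$ and $\E\ip\zeta X^2\ge\lambda\|\zeta\|^2$ for all $\zeta$. Then $|\chi(\zeta)|\le1-c\lambda\min\{1,\|\zeta\|^2\}$.

{\rm(ii)} For $x\notin\{0,\pm\bar x\}$ and $X=\psi(\ip ax,b)\,a$, we have $|\chi(\zeta)|\le(1+\|x\|^2\|\zeta\|^2)^{-c}$. If $n\ge Cd$, a sum of at least $n/4$ independent copies of $X$ has density at most $(C/(n\|x\|^2))^{d/2}$.
\end{lemma}

\begin{proof}
The chi-square variable $\|\xi\|^2$ is independent of $\hat\xi=\xi/\|\xi\|$. Integrating it out gives
\begin{equation}\label{eq:rad}
|\chi(\zeta)|\le\E\big(1+4\ip\zeta{X(\hat\xi)}^2\big)^{-1/2}.
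\end{equation}
Part (i) follows, since $(1+4s^2)^{-1/2}\le1-c\min\{1,s^2\}$ and $X(\hat\xi)$ is bounded.

For (ii), let $\xi$ be the projection of $a$ onto a three-dimensional space containing $\bar x,x,\zeta$, and put $s=\|x\|\|\zeta\|$. The right side of \eqref{eq:rad} becomes $\E(1+4s^2Y^2)^{-1/2}$. Here $Y$ is a product of two variables that are each uniform on $[0,1]$, so $\PP(Y\le y)\le2\sqrt y$. Taking $y=1/16$ gives the bound $1-c\min\{1,s^2\}$, and taking $y=s^{-2/3}$ gives $3s^{-1/3}$. Together these prove the first claim. The second follows from Fourier inversion and $\int_{\R^d}(1+\|\zeta\|^2)^{-cn}d\zeta\le(C/n)^{d/2}$.
\end{proof}

\begin{lemma}\label{lem:llt}
Let $X\in\R^l$, $l\le d$, satisfy $|\chi(\zeta)|\le1-\lambda\min\{1,\|\zeta\|^2\}$. This property persists, with $\lambda/8$, under any change of law with density at least $1/8$.
\begin{itemize}
\item[\rm(i)] If $T$ is a constant vector plus at least $n/3$ independent copies of $X$, then $\E e^{-\|T\|^2/(4d)}\le(C\eps/\lambda)^{l/2}$.
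\item[\rm(ii)] Let $l,\lambda$ be fixed and $\eps\to0$. Let $T$ be a constant vector plus $n$ independent copies of $X$, whose law may depend on $n$. If $\E\|X\|^3$ is bounded, $\operatorname{Cov}X\to\Sigma$ and $\E T/\sqrt n\to\mu$, then
\[
\eps^{-l/2}\E e^{-\|T\|^2/(2d)}\to(2\pi)^{l/2}\gamma_\Sigma(\mu).
\]
\end{itemize}
\end{lemma}

\begin{proof}
The new law is a mixture giving weight $1/8$ to the old one, which proves the first statement.

(i) With $\zeta\sim N(0,I/(2d))$, the expectation is at most $\E|\chi(\zeta)|^{n/3}$. This is at most $\E e^{-\lambda n\|\zeta\|^2/3}+e^{-\lambda n/3}$, and both terms are at most $(Cd/(\lambda n))^{l/2}$.

(ii) The left side equals $(2\pi)^{-l/2}\int e^{-\eps\|\zeta\|^2/2}\,\E e^{i\ip\zeta T/\sqrt n}\,d\zeta$. The integrand converges pointwise by the central limit theorem. For $\|\zeta\|\le\sqrt n$ it is bounded by $e^{-\lambda\|\zeta\|^2}$, which also shows that $\Sigma$ is nonsingular. The remaining region contributes at most $\eps^{-l/2}e^{-\lambda n}\to0$.
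\end{proof}

\section{Proof of Lemma~\ref{lem:mom}}\label{app:B}

In this appendix, constants may also depend on $H$.

\subsection{An exact formula}

Put $t=\cos\theta\in(-1,1]$. Consider $x=x(y,\omega)$ with the original samples, and $x'=x(y',\omega')$ with the rotated samples $(b,\tilde a')$. A prime marks any quantity attached to the second pair. Let
\[
q=\ip\omega{\omega'}\in(-1,1),\qquad\delta=\sqrt{1-q^2},\qquad\tau=tq=\E[ww'] .
\]
Define $\bar w=\ip{\tilde a}{\omega'-q\omega}/\delta$ and $\bar w'=\ip{\tilde a'}{\omega-q\omega'}/\delta$, and set
\[
X=(\psi b,\ \psi w,\ \psi'b,\ \psi'w',\ \psi\bar w,\ \psi'\bar w'),\qquad
T=\sum_iX_i+\frac{np}2(z,z',0,0).
\]
The vector $T$ lists the coordinates of $S$ and $S'$ in the space spanned by $\bar x$, $(0,\omega)$ and $(0,\omega')$. Each $X_i$ is a homogeneous function of degree two of a standard Gaussian vector in $\R^5$. That vector consists of $b_i$ and the projections of $\tilde a_i,\hat a_i$ onto the plane of $\omega,\omega'$.

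Condition on these vectors. The other $d-3$ coordinates of $(S,S')$ are then independent centered Gaussian pairs, with variances $d(V-1)$ and $d(V'-1)$ and covariance $t\sum_i\psi_i\psi_i'$. Integrating them out gives
\begin{equation}\label{eq:exact}
\E[WW']=(\E LL')^n\;\hE\big[\Phi\,e^{-\|T\|^2/(2d)}\big],
\end{equation}
where
\[
\Phi=\frac{(VV')^{3/2}}{(1-\Gamma^2)^{(d-3)/2}},\qquad
\Gamma=\frac{t\sum_i\psi_i\psi_i'}{d\sqrt{VV'}} .
\]
Now $\hE$ refers to independent samples with density $LL'/\E LL'$. Since $1/4\le\E LL'\le1+C\eps$, this density lies between $1/8$ and $C$.

Let $D$ be the largest deviation of an empirical mean of $u^2$, $u'^2$ or $\psi\psi'$ from its $\hE$-mean, taken over the two halves. By Bernstein's inequality, $\hP(D>s)\le Ce^{-cn\min\{s,s^2\}}$. The Cauchy--Schwarz inequality gives $VV'(1-\Gamma^2)\ge V+V'-1\ge\sqrt{VV'}$. Therefore
\begin{equation}\label{eq:crude}
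\Phi\le\big(C(1+D)/\eps\big)^{(d+3)/2},\qquad(\hE\Phi^2)^{1/2}\le(C/\eps)^{(d+3)/2}.
\end{equation}

\subsection{One-sample estimates}

In this subsection and the next, $|\tau|\le1-\delta_0$ for a fixed $\delta_0>0$, on which constants may depend.

Let $k(\tau)=\E[\psi\psi']/\sigma_*^2$, evaluated at $z=z'=z_*$. Given $b$, the function $\psi(\sigma_*w,b)$ is odd and nonlinear in $w$. Its Hermite expansion gives $k(\tau)=\sum_{j\text{ odd}}k_j\tau^j$, with $k_j\ge0$ and $\sum_jk_j=1$. In particular,
\begin{equation}\label{eq:kappa}
\kappa:=k_1=\frac{\E\big(\E[\psi w\mid b]\big)^2}{\sigma_*^2}<1,\qquad|k(\tau)|\le|\tau|\big(\kappa+(1-\kappa)\tau^2\big).
\end{equation}
We claim that
\begin{align}
\E LL'&=1+O\big(\eps^2(\tau^2+1/n)\big),\label{eq:e1}\\
\hE[\psi\psi']&=\sigma_*^2k(\tau)+o(1)|\tau|+O(1/n),\label{eq:e2}\\
\hE T/\sqrt n&=(y,y',0,0)+O\big(\eps\sqrt n|\tau|+\eps\big).\label{eq:e3}
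\end{align}

To prove this, write the expectations as integrals over $(b,u,u')$. The Gaussian density is smooth in $(z,z',\tau)$, and the discontinuities of the integrands do not depend on these parameters. Each factor $L-1$ or $L'-1$ contributes a factor $O(\eps)$ to such an integral and to its derivatives. Also, $\E[L\psi\mid b]$ and $\E[(L-1)w\mid b]$ vanish at $m=0$ by symmetry. By \eqref{eq:window}, they are $O(n^{-1/2})$ and $O(\eps n^{-1/2})$ respectively, in $L^2$.

The function $\E LL'-1=\E(L-1)(L'-1)$ vanishes at $\tau=0$. Its first derivative there is
\[
\E\big(\E[(L-1)w\mid b]\,\E[(L'-1)w'\mid b]\big)=O(\eps^2/n),
\]
and its second derivative is $O(\eps^2)$. This gives \eqref{eq:e1}. The function $\E[LL'\psi\psi']$ converges to $\sigma_*^2k(\tau)$ in $C^1$ and is $O(1/n)$ at $\tau=0$. This gives \eqref{eq:e2}.

For \eqref{eq:e3}, write $L'=1+(L'-1)$ in the coordinates belonging to $S$. The first term gives the stated main part, because $F_n(z)=y/\sqrt n$ and $\E[L\psi\bar w]=0$. The correction $\E[L(L'-1)\psi\cdot(b,w)]$ vanishes at $\tau=0$, so it is $O(\eps|\tau|)$. In $\E[L(L'-1)\psi\bar w]$, replace $\bar w$ by its conditional mean $t\delta(w'-\tau w)/(1-\tau^2)$. The expectation $\E[L(L'-1)\psi\,(w'-\tau w)]$ is $O(\eps/n)$ at $\tau=0$ and has derivative $O(\eps)$. The coordinates of $S'$ are symmetric, and the division by $\E LL'$ is covered by \eqref{eq:e1}.

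Finally, $\E\ip\zeta X^2\ge c\|\zeta\|^2$. Indeed, $\ip\zeta X=\psi\ell+\psi'\ell'$, where $\ell$ and $\ell'$ are linear forms in the standard Gaussian triples $(b,w,\bar w)$ and $(b,w',\bar w')$. The signs of $u^2-b^2$ and $u'^2-b^2$ agree on one open set and differ on another. If $\ip\zeta X=0$ almost surely, both polynomials $u\ell\pm u'\ell'$ must vanish, and so $\zeta=0$. Continuity and compactness in $(z,z',q,t)$ make the bound uniform. Hence Lemmas~\ref{lem:cf}(i) and~\ref{lem:llt} apply to $X$ under $\hP$.

\subsection{Pairs away from the diagonal}

Put $G=\eps^{-3}e^{-\|T\|^2/(2d)}$. Condition on one half of the samples and apply Lemma~\ref{lem:llt}(i) to the other. This gives
\begin{equation}\label{eq:Gtail}
\hE G\le C,\qquad\hE[G\one_{\{D>s\}}]\le Ce^{-cn\min\{s,s^2\}} .
\end{equation}
Fix a small constant $D_0$. By \eqref{eq:crude}, the event $D>D_0$ contributes at most $(C/\eps)^{(d+3)/2}e^{-cn}=o(1)$ to the $\hE$-expectation in \eqref{eq:exact}. On $D\le D_0$, estimate \eqref{eq:e2} gives
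\begin{equation}\label{eq:Gamma}
\eps V,\ \eps V'=\sigma_*^2+o(1)+O(D),\qquad\Gamma=tk(\tau)+o(1)|\tau|+O(D+1/n).
\end{equation}

By \eqref{eq:kappa}, there is a constant $\lambda<1$ with $|\Gamma|\le\lambda|q|+C(D+1/n)$. Thus $\Gamma^2\le\lambda q^2+C(D+1/n)^2$. For small enough $D_0$ it follows that
\[
\eps^3\Phi\le C(1-\lambda q^2)^{-d/2}e^{CdD^2}\qquad\text{on }D\le D_0 .
\]
Since $d/n\to0$, \eqref{eq:Gtail} shows that $\hE[Ge^{KdD^2}\one_{\{D\le D_0\}}]$ stays bounded for each fixed $K$. Together with \eqref{eq:e1}, this yields
\begin{equation}\label{eq:dom}
\E[WW']\le Ce^{C\eps dq^2}(1-\lambda q^2)^{-d/2}.
\end{equation}
Under $d\omega\,d\omega'$, the variable $s=q\sqrt d$ has density at most $C(1-q^2)^{(d-4)/2}$, and this density converges to the standard normal density. Since $(1-q^2)/(1-\lambda q^2)\le1-(1-\lambda)q^2$, its product with \eqref{eq:dom} is at most $Ce^{-cs^2}$. So it suffices to find the limit for fixed $s,y,y'$.

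For fixed $s$, \eqref{eq:e1} gives $(\E LL')^n\to1$, and \eqref{eq:e3} gives $\hE T/\sqrt n\to(y,y',0,0)$. The covariance of $X$ tends to its unweighted value $\Sigma$ at $z=z'=z_*$ and $q=0$. At that point $b$, $(w,\bar w')$ and $(w',\bar w)$ are independent, and each of the two pairs has correlation $t$. Since $\E[\psi\mid b]=0$, the matrix $\Sigma$ is block diagonal:
\[
\Sigma=\Sigma_2\oplus\sigma_*^2\begin{pmatrix}1&\kappa t^2\\ \kappa t^2&1\end{pmatrix}.
\]
The $4\times4$ block $\Sigma_2$ does not depend on $t$. Lemma~\ref{lem:llt}(ii) gives $\hE G\to(2\pi)^3\gamma_\Sigma(y,y',0,0)$.

By \eqref{eq:Gtail}, $\sqrt d\,D\to0$ in measure under $G\,d\hP$. Then \eqref{eq:Gamma} gives $\eps^3\Phi\to\sigma_*^6e^{\kappa^2t^4s^2/2}$ in the same sense, and the exponential bound above gives uniform integrability. Therefore
\begin{equation}\label{eq:limit}
\E[WW']\to(2\pi\sigma_*^2)^2\,\gamma_{\Sigma_2}(y,y')\,\frac{e^{\kappa^2t^4s^2/2}}{\sqrt{1-\kappa^2t^4}} .
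\end{equation}
Integrate \eqref{eq:limit} against the standard normal law of $s$, and over $y,y'$. The pairs with $|\tau|\le1-\delta_0$ contribute $\beta_H/(1-\kappa^2t^4)+o(1)$ to $\E[Z(0)Z(\theta)]$, where $\beta_H=\int_{[-H,H]^4}\gamma_{\Sigma_2}$. For $|t|<1$ these are all the pairs, if we take $\delta_0=1-|t|$.

\subsection{Pairs near the diagonal}

It remains to treat $t=1$ and $|q|>1-\delta_0$, for a small $\delta_0$. Here constants do not depend on $\delta_0$. Since $W(-x)=W(x)$, we may assume $q>0$. We claim that
\begin{equation}\label{eq:near}
\E[WW']\le C^d\delta^{-4d/5}.
\end{equation}
The density of $q$ is at most $C\sqrt d\,\delta^{d-4}$, and $\delta\le\sqrt{2\delta_0}$. So for small enough $\delta_0$, \eqref{eq:near} shows that these pairs contribute $o(1)$.

We always have $(\E LL')^n\le e^{Cd}$. If $\delta\le\eps^{2/3}$, then \eqref{eq:near} follows from \eqref{eq:crude}. Suppose now that $\delta>\eps^{2/3}$. We have
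\[
u'-b=\frac{q\sigma'}\sigma(u-b)+\nu b+\sigma'\delta\bar w,\qquad
\nu=\frac{q\sigma'}\sigma(1-m)+m'-1=O(\delta_0)+o(1).
\]
Choose $\varsigma\in\{\pm1\}$ with $\varsigma\nu\ge0$, and consider the two boxes
\begin{align*}
B_-&=\{1\le b\le2,\ \ 1\le\varsigma\bar w\le2,\ \ 0<\varsigma(b-u)<\sigma_*\delta/2\},\\
B_+&=\{|b|\le1/4,\ \ |\bar w|\le1,\ \ 1\le u\le2\}.
\end{align*}
On both boxes $u,u'\ge1/2$, and the density of $(b,\bar w,u)$ is at least $c$. We have $\psi\psi'<0$ on $B_-$ and $\psi\psi'>0$ on $B_+$.

First we bound the Gaussian factor in \eqref{eq:exact}. On $B_\pm$ we have $|\ip\zeta X|=|u\ell\pm u'\ell'|$. At least one of these two quadratic forms has coefficient norm at least $c\|\zeta\|$. Rescaling the short side of $B_-$ gives $\E\ip\zeta X^2\ge c\delta^5\|\zeta\|^2$. By Lemmas~\ref{lem:cf}(i) and~\ref{lem:llt}(i),
\[
\hE e^{-\|T\|^2/(2d)}\le C\eps^3\delta^{-15}.
\]

Next we bound $\Phi$. Outside an event of $\hP$-probability at most $Ce^{-cn\delta}$, we have $D\le1$, at least $cn\delta$ samples lie in $B_-$, and at least $cn$ samples lie in $B_+$. Lagrange's identity then gives
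\[
d^2VV'(1-\Gamma^2)\ge\sum_{i<j}(\psi_i\psi_j'-\psi_j\psi_i')^2\ge cn^2\delta .
\]
Hence $\Phi\le C^d\eps^{-3}\delta^{-d/2}$, and this case contributes at most $C^d\delta^{-d/2-15}$ to \eqref{eq:exact}. By \eqref{eq:crude}, the exceptional event contributes at most $C^d\eps^{-(d+3)/2}e^{-cn\delta}$. This is $o(1)$, because $n\delta\ge d\eps^{-1/3}$. We have proved \eqref{eq:near}.

\subsection{The first moment}

For a single point, the same Gaussian integration gives $\E W=\hE[Ve^{-\|T\|^2/(2d)}]$. Here the samples have density $L$, and $T=\sum_i\psi_i\cdot(b_i,w_i)+\frac{np}2z\in\R^2$ has mean exactly $\sqrt n\,y$. Let $\Sigma_1$ be the covariance of $\psi\cdot(b,w)$ at $z_*$. The estimate \eqref{eq:Gtail} holds with $G=\eps^{-1}e^{-\|T\|^2/(2d)}$, by the same proof. With Lemma~\ref{lem:llt}(ii), it gives $\E W\to2\pi\sigma_*^2\gamma_{\Sigma_1}(y)$, boundedly in $y$. Thus $\E Z\to\pi_H:=\int_{[-H,H]^2}\gamma_{\Sigma_1}$, and $\pi_H\to1$ as $H\to\infty$. \qed

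\end{document}
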